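# ON THE EXACT BERRY-ESSÉEN RATE FOR DENSITY ESTIMATION IN $G_2$-SEQUENCES WITHOUT THE MARKOV PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider stationary sequences in which the maximal correlation between the whole past and the single observation $k$ steps ahead is at most $r_k$, where $r_k$ is nonincreasing and $r_1>0$. Near the point of estimation, let the marginal density be bounded above and below and the bivariate densities be uniformly bounded. For a continuous, symmetric, compactly supported probability kernel and $h\to0$, $nh\to\infty$, the worst-case distance to normality of the standardized density estimator has the exact order
$$\min\Big\{1,\ (nh)^{-1/2}+h\sum_{k\le n}\log\Big(1+\frac{\min(r_k,k^{-1/2})}{h\sqrt k}\Big)\Big\}.$$
For geometric $r_k$ (the $G_2$ case) and $h=n^{-1/5}$ this is $n^{-1/5}(\log n)^2$, against $n^{-2/5}$ for Markov sequences. The lower bound survives every studentization. When the rate tends to zero, a single ergodic sequence attains it infinitely often.

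*Key words*: Kernel density estimation, Berry-Esséen theorem, $G_2$-condition, lower bound.

*AMS Subject Classification No.*: Primary 62G07, Secondary 60F05, 60G10.

## 1. Introduction

Rosenblatt (1970) proved asymptotic normality of kernel density estimators for Markov sequences under his condition $G_2$. For the speed of convergence, Prakasa Rao (1977) gave a bound close to $n^{-1/3}$ under Doeblin's condition. Basu and Sahoo (1998) stated the bound $O(n^{-1/5})$ under $G_2$, with window-width $n^{-1/5}$. They also asserted that stationarity and $G_2$ are what their results really need, the Markov property being inessential. Here we determine the best possible result when that property is dropped.

Without it, $G_2$ controls the prediction of only one future observation, and the usual mixing theory does not apply. Bradley (1983) proved asymptotic normality under $\rho$-mixing, Dedecker and Merlevède (2002) under strong mixing, and Longla, Peligrad and Sang (2015) for reversible chains. El Machkouri (2014) obtained rates approaching $n^{-1/3}$ under physical dependence conditions. Kuffner, Lee and Young (2019) obtained the error $O((nh)^{-1/2}+h\log n)$ under rapid strong mixing and conditions on joint densities of all orders. The nearest dependence coefficient is that of Dedecker, Merlevède and Rio (2021), the maximal correlation between the past and two future observations. Their bound for a sum of bounded variables with variance $V$ is of order $V^{-1/4}(\log V)^{1/2}$.

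We use one future observation and prove matching upper and lower bounds for every decay of the coefficient, assuming local bounds on the marginal and bivariate densities and a compactly supported kernel. With geometric decay the exact order is $(nh)^{-1/2}+h\log^2(1/h)$. Thus the exponent $1/5$ of Basu and Sahoo, which can be doubled for Markov sequences, is correct in the generality they claimed. Their bound, however, fails there by exactly the factor $(\log n)^2$.

The main work is the example. Visits to the kernel window excite later visits, as in the processes of Hawkes (1971), and the excitation is switched on by the past partial sums. Steering the variance by the current sum is an idea of Bolthausen (1982); see also Mourrat (2013). Their examples are non-stationary and use the position of the end of the sample. A stationary sequence does not know where the sample begins or ends. We construct a switch that acts correctly for many positions of the sample at once, and this produces the extra logarithm. The upper bound combines Lindeberg's method with dyadic blocks, as used by Peligrad and Utev (2005), and with a localization that makes the result sharp.

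Section 2 gives the assumptions and Section 3 the upper bounds. The examples are built in Section 4 and analysed in Section 5. Section 6 contains some remarks. We write $a\ll b$ for $|a|\le Cb$, and $a\asymp b$ when $a\ll b\ll a$.

## 2. The Dependence Assumption and the Estimator

Let $\{X_j\}_{j\in\mathbb Z}$ be a strictly stationary real sequence, let $\mathcal F_j=\sigma(X_i:i\le j)$, and let $\|\cdot\|$ be the $L^2$-norm. Define
$$\rho_k=\sup\{\|E[\phi(X_k)\mid\mathcal F_0]\|:\ E\phi(X_0)=0,\ \|\phi(X_0)\|\le1\}.\tag{2.1}$$
For a Markov sequence $\rho_k$ is submultiplicative, and Rosenblatt's $G_2$ is equivalent to geometric decay of $\rho_k$. Section 6 shows why, in general, one cannot condition on $X_0$ alone.

We estimate the density at $0$. Fix $M\ge3$ and numbers $1\ge r_1\ge r_2\ge\dots\ge0$ with $r_1>0$. Let $\mathcal C(r)$ be the class of sequences such that

i) $\rho_k\le r_k$ for all $k\ge1$;

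ii) $X_0$ has a density $f$ with $1/M\le f\le M$ on $[-\frac14,\frac14]$;

iii) each $(X_0,X_k)$, $k\ge1$, has a density bounded by $M$ on $[-\frac14,\frac14]^2$.

Let $K$ be a continuous symmetric probability density vanishing outside $[-1,1]$. Let $h=h(n)\to0$ with $nh\to\infty$, and put $\hat f_n(0)=(nh)^{-1}\sum_{j=1}^nK(X_j/h)$. Unless otherwise stated, constants depend only on $K$ and $M$. All statements are for $n\ge n_0$, where $n_0$ may also depend on $r_1$ and on the sequence $h(n)$.

Write $g(u)=K(u/h)/\max K$, $\xi_j=g(X_j)-Eg(X_j)$ and $S_m=\xi_1+\dots+\xi_m$. By ii) and iii),
$$|\xi_0|\le1,\qquad v:=E\xi_0^2\asymp h,\qquad E|\xi_0|\ll h,\qquad E|\xi_0\xi_k|\ll h^2\quad(k\ge1).\tag{2.2}$$
The distance to normality of $(\hat f_n(0)-E\hat f_n(0))/\sqrt{\operatorname{Var}\hat f_n(0)}$ is
$$\Delta_n=\sup_t\big|P(S_n\le t\|S_n\|)-\Phi(t)\big|.$$

A starred sum runs over $k=1,2,4,8,\dots$ only. Put $\bar r_k=\min(r_k,k^{-1/2})$ and
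$$R_n=h\sum_{k=1}^n\log\Big(1+\frac{\bar r_k}{h\sqrt k}\Big)\asymp{\sum_{k\le n}}^{*}kh\log\Big(1+\frac{\bar r_k}{h\sqrt k}\Big).\tag{2.3}$$
The two sums are comparable because the logarithm is nonincreasing in $k$.

## 3. Speed of Convergence to Normality: the Upper Bound

We use two known results.

**RESULT 3.1** (Esséen; see Feller (1971, XVI.3) and Petrov (1995, Chapter 1)). *Let $Y$ be a random variable, $N$ a standard normal variable and $\sigma,w>0$. Let $\Psi$ be the distribution function with characteristic function $(1-w|\omega|)_+$. Then*
$$\sup_t|P(Y\le t)-\Phi(t/\sigma)|\ll\sup_t|E\Psi(t-Y)-E\Psi(t-\sigma N)|+w/\sigma,$$
*and the supremum on the right is at most $\int_{|\omega|\le1/w}|Ee^{i\omega Y}-e^{-\sigma^2\omega^2/2}|\,|\omega|^{-1}d\omega$. Also*
$$\sup_tP(|Y-t|\le w)\ll w\int_{|\omega|\le1/w}|Ee^{i\omega Y}|\,d\omega .$$

**RESULT 3.2** (a case of Bikelis (1966)). *If $Y$ is a sum of independent centred variables bounded in modulus by $b$, and $EY^2=D^2>0$, then*
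$$|P(Y\le tD)-\Phi(t)|\ll (b/D)(1+|t|)^{-3}.$$

In the next three lemmas the sequence belongs to $\mathcal C(r)$ and $R_n$ is below a sufficiently small constant. Put
$$\sigma^2=nv,\qquad \varepsilon={\sum_{k\le n}}^{*}\min(kh,\sqrt k\,r_k),\qquad \zeta_{j,d}=\xi_j^d-E\xi_j^d\quad(d\ge1).$$
By (2.3), $\sum^*_{k\le n}\min(kh,\sqrt k\,r_k,1)\ll R_n$. No term of this sum can therefore equal $1$, and so $\varepsilon\ll R_n$.

**LEMMA 3.1.** *(a) For $m\le n$, $|ES_m^2-mv|\ll mh\varepsilon$.*

*(b) Let $0\le a\le b<j\le n$. Let $T$ be $\mathcal F_a$-measurable with $|T|\le1$, and let $F$ be a complex 1-Lipschitz function with $F(0)=0$. Then, uniformly in $d$,*
$$E[TF(S_b-S_a)\zeta_{j,d}]\ll h\varepsilon.$$

PROOF. Put $a_k=\max(a,b+1-k)$ and $D_k=F(S_{a_k}-S_a)-F(S_{a_{2k}}-S_a)$. Then $F(S_b-S_a)=\sum^*_{k\le n}D_k$. The variable $TD_k$ is $\mathcal F_{j-k}$-measurable, and $|D_k|\le|S_{a_k}-S_{a_{2k}}|$, where $a_k-a_{2k}\le k$.

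By (2.2), $E|\xi_i\zeta_{j,d}|\ll h^2$ for $i<j$, and $\|\zeta_{j,d}\|\le\sqrt v$. Estimating each term either directly or by (2.1), we get
$$E[TF(S_b-S_a)\zeta_{j,d}]\ll{\sum_{k\le n}}^{*}\min\big(kh^2,\ r_k\sqrt h\,\|D_k\|\big).\tag{3.1}$$

Suppose that $ES_l^2\le2lv$ for all $l<m$. Then (3.1) gives $ES_{j-1}\xi_j\ll h\varepsilon$ for $j\le m$. Hence $|ES_m^2-mv|\le Cmh\varepsilon\le mv$, and (a) follows by induction. Now $\|D_k\|\ll\sqrt{kh}$ in (3.1), which proves (b). ∎

Let $\varphi(\omega)=Ee^{i\omega\xi_0}$. Taylor's formula gives
$$|\varphi(\omega)|\le e^{-v\omega^2/3},\qquad|\varphi'(\omega)|\le v|\omega|\qquad(|\omega|\le1).\tag{3.2}$$

**LEMMA 3.2.** *For $n/4\le m\le n$ and $y\ge1$, $\ \sup_tP(|S_m-t|\le y)\ll y/\sigma+\varepsilon$.*

PROOF. For $|\omega|\le1$, Lemma 3.1(b) yields
$$Ee^{i\omega S_j}-\varphi(\omega)Ee^{i\omega S_{j-1}}=\sum_{d\ge1}\frac{(i\omega)^d}{d!}E[(e^{i\omega S_{j-1}}-1)\zeta_{j,d}]\ll\omega^2h\varepsilon .$$
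Iterating and using (3.2), we find $|Ee^{i\omega S_m}|\ll e^{-mv\omega^2/3}+\varepsilon$. Apply the last part of Result 3.1. ∎

**LEMMA 3.3.** *Let $w\ge1+\sigma\varepsilon$ and $u=w/\sigma$. Suppose that $|F|\le w$ and $|F'(s)|\le\min(1,w/|s-t|)$ for some $t$ and all $s$. Let $0\le a\le b\le n$ and $b-a\le k$. If at least one of $u\ge\frac12$, $k\ge n/4$, $a\ge n/4$ holds, then*
$$\|F(S_b)-F(S_a)\|^2\ll kh\sqrt u .$$

PROOF. For $u\ge\frac12$ use Lemma 3.1(a). For $u<\frac12$ and $k\ge n/4$ use the bound $4w^2=4u^2nv$.

In the remaining case put $y=\sigma\sqrt u\ge1$ and $Y=S_b-S_a$. Take a 1-Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ for $|s-t|\le2y$ and to $0$ for $|s-t|\ge3y$. Since $(w/y)^2=u$,
$$|F(S_b)-F(S_a)|^2\le\chi(S_a)Y^2+4uY^2 .$$
Indeed, this is clear if $|S_a-t|\le2y$ or $|Y|>y$. Otherwise $|F'|\le w/y$ between $S_a$ and $S_b$. Now $EY^2\ll kh$, and by Lemmas 3.1(b) and 3.2,
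$$E\chi(S_a)Y^2=\sum_{j=a+1}^bE\Big[\chi(S_a)\big\{v+\zeta_{j,2}+2(S_{j-1}-S_a)\xi_j\big\}\Big]\ll kh(\sqrt u+\varepsilon).$$
As $\varepsilon\le u$, the lemma follows. ∎

**THEOREM 3.1.** *For every sequence in $\mathcal C(r)$, $\ \Delta_n\ll(nh)^{-1/2}+R_n$.*

PROOF. We may assume that $R_n$ is small. By Lemma 3.1(a), replacing $\|S_n\|$ by $\sigma$ costs $O(\varepsilon)$. Let $S'_m$ be the partial sums of independent copies of $\xi_0$, and take $\Psi$ as in Result 3.1 with $w=w_*:=1+\sigma\varepsilon$. By Results 3.1 and 3.2 it suffices to show that, uniformly in $t$,
$$\delta:=E\Psi(t-S_n)-E\Psi(t-S'_n)\ll R_n.$$

Put $\psi_j(s)=E\Psi(t-s-S'_{n-j})$, $w_j^2=w_*^2+(n-j)v$ and $u_j=w_j/\sigma\in[\varepsilon,2]$. For $d\ge1$,
$$\psi_j^{(d)}(s)=-\frac1{2\pi}\int(i\omega)^{d-1}e^{i\omega(s-t)}(1-w_*|\omega|)_+\,\varphi(\omega)^{n-j}\,d\omega .$$
From (3.2), with one integration by parts for the third estimate,
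$$\psi_j^{(d)}\ll w_j^{-1},\qquad\psi_j^{(d+1)}\ll w_j^{-2},\qquad(s-t)\psi_j^{(d+1)}(s)\ll d\,w_j^{-1}.$$
Thus a fixed small multiple of $w_j^2\psi_j^{(d)}/d$ satisfies the conditions of Lemma 3.3 with $w=w_j$. Since $\psi_{j-1}(s)=E\psi_j(s+\xi_0)$, telescoping and Taylor's series give
$$\delta=\sum_{j=1}^n\sum_{d\ge1}\frac1{d!}E\big[\{\psi_j^{(d)}(S_{j-1})-\psi_j^{(d)}(0)\}\zeta_{j,d}\big].$$

Apply (3.1) with $a=0$ and $b=j-1$. If $u_j<\frac12$ and $k<n/4$, then $j-2k\ge n/4$. So Lemma 3.3 applies to every $D_k$, and
$$\delta\ll\sum_{j=1}^n\frac h{w_j^2}\ {\sum_{k\le n}}^{*}\min\big(kh,\sqrt k\,r_ku_j^{1/4}\big).$$
At most $4^{-l}n+1$ indices $j$ satisfy $2^{-l-1}<u_j\le2^{-l}$, and the sum of $h/w_j^2$ over them is $O(1)$. Therefore
$$\delta\ll{\sum_{k\le n}}^{*}\ \sum_{-1\le l\le\log_2(1/\varepsilon)}\min\big(kh,\sqrt k\,r_k2^{-l/4}\big).$$
The inner sum is always $\ll kh\log(1+r_k/(h\sqrt k))$. If $r_k\ne\bar r_k$, then $\sqrt k\,r_k>1$ and hence $kh\le\varepsilon$. The inner sum is then $\ll kh\log(1/\varepsilon)\le kh\log(1+1/(kh))$. In both cases we obtain the $k$-th term of the starred sum in (2.3). ∎

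For comparison we record the Markov case. It is an application of the spectral method of Nagaev (1961), and no novelty is claimed for it.

**THEOREM 3.2.** *If $r_{k_0}<1$ for some $k_0$, the Markov members of $\mathcal C(r)$ satisfy $\Delta_n\ll(nh)^{-1/2}$. Here the constant and $n_0$ also depend on $k_0$ and $r_{k_0}$.*

PROOF. Now $\rho_k$ decays geometrically, so Lemma 3.1(a) gives $ES_n^2\asymp nh$. Define $Q_z\phi(x)=E[e^{z\xi_1}\phi(X_1)\mid X_0=x]$ on $L^2(f)$. Then $\|Q_z-Q_0\|\ll|z|$. On a fixed complex disc, perturbation of the simple eigenvalue $1$ (Hennion and Hervé (2001)) gives
$$Ee^{zS_n}=\Lambda(z)^nE\phi_z(X_0)+O(|z|\theta^n),\qquad Q_z\phi_z=\Lambda(z)\phi_z .$$
Here $\theta<1$, all terms are analytic, and $\phi_z$ is the spectral projection of the function $1$. The resolvent identity gives $\|\phi_z-1\|\ll\|(Q_z-Q_0)1\|\ll|z|\sqrt h$. Hence
$$(\Lambda(z)-1)E\phi_z(X_0)=E[(e^{z\xi_0}-1)\phi_z(X_0)]\ll h|z|^2 .$$
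By Cauchy's estimates, $\log\Lambda(z)=v_*z^2/2+O(h|z|^3)$ with $nv_*=ES_n^2+O(1)$. So, for $\omega$ in a fixed neighbourhood of $0$,
$$Ee^{i\omega S_n}-e^{-\omega^2ES_n^2/2}\ll(nh|\omega|^3+|\omega|)e^{-cnh\omega^2}+|\omega|\theta^n .$$
Result 3.1 completes the proof. ∎

## 4. Construction of Non-Markov Sequences

We start from independent observations and move a few of them from $H=[\frac14,\frac12]$ into short intervals near $0$. Each interval, with its rule for moving, is called a *layer*. We allow finitely or countably many layers, indexed by $\nu$, and omit the index when discussing one of them.

Let $J_\nu\subset(0,\frac14)$ be disjoint intervals of lengths $|J_\nu|=p_\nu+q_\nu$, where $p_\nu,q_\nu>0$. Put
$$e_\nu=|J_\nu|^{-1}1_{J_\nu}-4\cdot1_H.$$
Let $\{U_j\}$ be independent with density $1-\sum_\nu q_\nu e_\nu$ on $[-\frac12,\frac12]$. Then $I_j^\nu=1_{J_\nu}(U_j)$ has mean $p_\nu$.

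Each layer has weights $W_{l,i}=W_l(U_{i-1},U_{i-2},\dots)\ge0$ for finitely many lags $l\ge1$, and a number $\lambda$, such that
$$EW_{l,0}\le p,\qquad\sum_l\sup W_l\le\lambda\le q/p,\qquad\sum_{l\ge k}EW_{l,0}^2\le r_k^2/2\quad(k\ge1).\tag{4.1}$$
We also require
$$\sum_\nu(|J_\nu|+\lambda_\nu)\le\tfrac14 .\tag{4.2}$$
Define
$$B_j^\nu=\sum_lW^\nu_{l,j-l}(I^\nu_{j-l}-p_\nu),\qquad\chi_j=\frac{1_H(U_j)}{P(U_0\in H)},\qquad\pi_j^\nu=\chi_j(q_\nu+B_j^\nu).$$
Since $-q_\nu\le B_j^\nu\le\lambda_\nu$ and $\chi_j\le4$, we have $\pi_j^\nu\ge0$ and $\sum_\nu\pi_j^\nu\le1$.

Given $U=\{U_i\}$, and independently for each $j$, let $X_j$ be a uniform point of $J_\nu$ with probability $\pi_j^\nu$. With the remaining probability let $X_j=U_j$. These choices are made with auxiliary independent uniform variables $U'_j$.

**LEMMA 4.1.** *The sequence $\{X_j\}$ is stationary and ergodic, has the uniform marginal law on $[-\frac12,\frac12]$, and belongs to $\mathcal C(r)$.*

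PROOF. It is a shift-invariant function of an i.i.d. sequence, hence stationary and ergodic. Let $\mathcal G_j=\sigma(U_i,U_i':i\le j)\supset\mathcal F_j$. The conditional density of $X_j$ given $\mathcal G_{j-1}$ is $1+\sum_\nu B_j^\nu e_\nu$. As $EB_j^\nu=0$, the marginal is uniform.

Integrals below are over $[-\frac12,\frac12]$, and $\langle\phi,e\rangle=\int\phi e$. For bounded $\phi$ with $\int\phi=0$,
$$E[\phi(X_k)\mid\mathcal G_0]=\sum_{l\ge k}\sum_\nu\langle\phi,e_\nu\rangle W^\nu_{l,k-l}(I^\nu_{k-l}-p_\nu).$$
Terms with different $l$ are orthogonal. Since the intervals are disjoint, $\operatorname{Var}(\sum c_\nu I_0^\nu)\le\sum c_\nu^2p_\nu$ for constants $c_\nu$. The squared norm is therefore at most
$$\frac{r_k^2}2\sum_\nu p_\nu\langle\phi,e_\nu\rangle^2\le\frac{r_k^2}2\sum_\nu\Big(2\int_{J_\nu}\phi^2+8p_\nu\int_H\phi^2\Big)\le r_k^2\int\phi^2 .$$
This proves i).

For iii), note that
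$$E(B_0^\nu)^2\le p_\nu^2\lambda_\nu,\qquad\sum_\nu p_\nu|e_\nu|\le1 .\tag{4.3}$$
Let $\phi\ge0$ be bounded. Separating the lags $l<k$, which contribute nothing, from $l=k$ and $l>k$, we find
$$E[\phi(X_0)B_k^\nu]=E[\phi(X_0)W^\nu_{k,0}I_0^\nu]-p_\nu E[\phi(X_0)W_{k,0}^\nu]+\sum_\mu\langle\phi,e_\mu\rangle E[B_0^\mu B_k^\nu].$$
The first term lies in $[0,p_\nu\int\phi]$, because $X_0=U_0$ when $I_0^\nu=1$. So does the term subtracted from it. By (4.3), the last sum is at most $p_\nu\int\phi$ in modulus. Hence, for bounded $\phi_1\ge0$,
$$E\phi(X_0)\phi_1(X_k)=\int\phi\int\phi_1+\sum_\nu\langle\phi_1,e_\nu\rangle E[\phi(X_0)B_k^\nu]\le3\int\phi\int\phi_1 .$$
So $(X_0,X_k)$ has a density bounded by $3$. ∎

The next lemma supplies the switch. Let $\xi'_j$ be i.i.d. and centred, with $|\xi_j'|\le1$. From now on $\sigma^2=nE\xi_0'^2$. For $\eta>0$ put
$$Z_m=\sigma^{-1}\sum_{j=1}^m\xi_j',\qquad\psi(s)=\Phi(s/\eta),\qquad G_m(s)=E\psi''(s+Z_n-Z_m).$$
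With $\gamma_m=\sqrt{1-m/n}$ and $m_i=\lfloor n(1-4^{-i})\rfloor$, define the event
$$E_L=\{|Z_m+\gamma_m|\le\gamma_m/2\ \text{ for all }m_1\le m\le m_L\}.\tag{4.4}$$

**LEMMA 4.2.** *There are absolute constants $\sigma_0$, $L_0\in\mathbb N$, $C_1\ge2$ and $c_1>0$ with the following property. If $\sigma\ge\sigma_0$, $L\ge L_0$ and $\sigma^{-1/10}\le\eta\le2^{-L}$, then*
$$P(E_L)\ge e^{-C_1L},\qquad\sum_{m=0}^{n-l-1}E[G_m(Z_m)\mid E_L]\ge c_1nL\quad(1\le l\le4^{-L}n).$$

PROOF. By Result 3.2, $|Z_{m_1}+\gamma_{m_1}|\le1/20$ with probability bounded below. Let $1\le i<L$ and suppose that $|Z_{m_i}+\gamma_{m_i}|\le2^{-i}/10$. Require that $|Z_m+\gamma_m|\le2^{-i}/4$ on $[m_i,m_{i+1}]$, and that it be at most $2^{-i-1}/10$ at $m_{i+1}$.

Multiply space by $2^i$ and time by $4^i/n$. The requirement is met if the rescaled increments of the walk stay within $1/30$ of a certain curve on $[0,\frac34]$. This curve starts at $0$ and belongs to a fixed compact family of continuous curves. The rescaled steps are at most $\sigma^{-9/10}$. By the invariance principle for triangular arrays and the full support of Wiener measure, the conditional probability is bounded below by an absolute constant. Multiplying over $i$ proves the first assertion.

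Put $\Gamma(s,t)=-st^{-3/2}\Phi'(s/\sqrt t)$. Replacing the summands one at a time by normal variables gives
$$G_m(s)-\Gamma(s,\eta^2+\gamma_m^2)\ll\sigma^{-1}\sup|\psi^{(5)}|\ll\sigma^{-1/2}.$$
Let $b_m=E[G_m(Z_m)\mid E_L]$. For $m<m_1$ we have $\gamma_m\ge\frac12$, so $b_m\ge-C$. For $m_1\le m\le m_L$ we have $\eta\le\gamma_m$, so (4.4) gives $b_m\ge c\gamma_m^{-2}-1$. For $m>m_L$ we have $b_m=b_{m_L}\ge-1$, because $G_m(Z_m)$ is a martingale. Since $m_L\le n-l$, the sum in question is at least
$$cn\sum_{m_1\le m<m_L}\frac1{n-m}-Cn\ge n(c'L-C').$$
It remains to take $L_0$ large. ∎

## 5. Speed of Convergence to Normality: the Lower Bound

We bound $|P(S_n>0)-\frac12|$ from below. This quantity is at most $\Delta_n$, and it is unchanged when $S_n$ is divided by any positive random variable. The independent case is classical; compare Hall (1991).

**LEMMA 5.1.** *For independent observations uniform on $[-\frac12,\frac12]$, $\ |P(S_n>0)-\frac12|\asymp(nh)^{-1/2}$.*

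PROOF. Near $0$, $\log\varphi(\omega)=-v\omega^2/2-i\omega^3E\xi_0^3/6+O(h\omega^4)$, and $E\xi_0^3\asymp h$. Also
$$|\varphi(\omega)|=\Big|1+h\int(e^{i\omega K(u)/\max K}-1)\,du\Big|.$$
Since $K$ is continuous, the integral has negative real part for every $\omega\ne0$. Hence on each compact set not containing $0$ we have $|\varphi|^n\le e^{-cnh}$ for some $c>0$. These are the two estimates needed for the one-term Edgeworth expansion (Feller (1971, XVI.4)). It gives
$$P(S_n\le0)-\tfrac12=\frac{nE\xi_0^3}{6\sqrt{2\pi}\,(nv)^{3/2}}+o((nh)^{-1/2}).\qquad∎$$

Next we distribute the permitted dependence among the lags.

**LEMMA 5.2.** *There is $c_2>0$ such that, for every sufficiently small constant $\tau_0>0$ and $\tau=\min(\tau_0,c_2R_n)$, there are numbers $y_k\in[0,\tau^{-2}]$, indexed by the powers of two $k\le4^{-L_0}n$, with*
$$\frac\tau2\le{\sum_k}^*kh\log(1+y_k)\le\tau,\qquad{\sum_{k\ge m}}^{*}kh^2y_k^2\le r_m^2\quad(m\ge1).\tag{5.1}$$

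PROOF. Let $k_*$ be the largest index. Put $d_k=\bar r_k-\bar r_{2k}$ for $k<k_*$ and $d_{k_*}=\bar r_{k_*}$, so that $\bar r_k=\sum^*_{l\ge k}d_l$. The function $\log(1+y)$ is subadditive, and $\log(1+ay)\le a\log(1+y)$ for $a\ge1$. Therefore
$$kh\log\Big(1+\frac{\bar r_k}{h\sqrt k}\Big)\le{\sum_{l\ge k}}^{*}\sqrt{k/l}\ \,lh\log\Big(1+\frac{d_l}{h\sqrt l}\Big).$$
By monotonicity, restricting (2.3) to $k\le k_*$ loses only a constant factor. Summing over $k$ thus gives $\sum_l^*lh\log(1+d_l/(h\sqrt l))\ge c_2R_n$.

Take $y_k=\theta d_k/(h\sqrt k)$, with $\theta\in(0,1]$ chosen so that the first sum in (5.1) equals $\tau$. The second condition holds because $\sum^*_{k\ge m}d_k\le r_m$. Moreover $y_k\le1/(kh)$. Finally reset $y_k$ to $0$ whenever $kh<\tau^2$. This lowers the first sum by $O(\tau^2\log(1/\tau))$, which is at most $\tau/2$. ∎

Since $R_n\ge h\log(1+r_1/h)$, we have $h=o(\tau)$. Suppose for the moment that
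$$\tau\ge C_0(nh)^{-1/2},\tag{5.2}$$
where $C_0$ is a large constant. Until the end of the proof of Lemma 5.3, implied constants do not depend on $C_0$ or $\tau_0$.

We define one layer for the sample size $n$. Fix $0<\alpha<\alpha'\le1$ with $K>0$ on $[\alpha,\alpha']$, and take
$$J=[\alpha h,\alpha'h],\qquad q=\tau^{1/50}p,\qquad\lambda=\tau^{99/100}.$$
Then $p\asymp h$. In the notation of Lemma 4.2 take
$$\xi_j'=g(U_j)-Eg(U_j),\qquad\mu_s=|J|^{-1}\int_Jg^s,\qquad\eta^2=n\mu_2q/\sigma^2 .$$
Here $\mu_1,\mu_2$ are positive constants, $\sigma^2\asymp nh$ and $\eta\asymp\tau^{1/100}$. By (5.2), $\sigma^{-1}\le\tau$. Put
$$L_k=L_0+\Big\lfloor\frac{\log\max(1,y_k)}{200\,C_1}\Big\rfloor .$$
Then
$$4^{L_k}\le e^{C_1L_k}\ll\max(1,y_k)^{1/200}\le\tau^{-1/100}.\tag{5.3}$$
So Lemma 4.2 applies with $L=L_k$ if $\tau_0$ is small. Also $k\le4^{-L_k}n$. This is clear if $L_k=L_0$. Otherwise $y_k>1$, so $kh\le1$ by (5.1), and $k/n\le\tau^2$ by (5.2).

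Let $V_i^k$ equal $1/P(E_{L_k})$ if the *backward* walk
$$m\mapsto\sigma^{-1}(\xi'_{i-1}+\dots+\xi'_{i-m})$$
satisfies the inequalities in (4.4) with $L=L_k$, and let $V_i^k=0$ otherwise. Thus $EV_i^k=1$. Define
$$W_{l,i}=c_3h\min(1,y_k)\,V_i^k\qquad(k/2<l\le k).\tag{5.4}$$
By (5.1) and (5.3),
$$EW_{l,0}\le c_3h,\qquad\sum_l\sup W_l\ll c_3\tau^{99/100},\qquad EW_{l,0}^2\ll c_3^2h^2y_k^2 .$$
We fix $c_3$ so small that the bounds on the weights in (4.1) hold with a factor $2$ to spare. Condition (4.2) holds for this single layer.

**LEMMA 5.3.** *If $\tau_0$ is small, $C_0$ is large and (5.2) holds, the sequence with this single layer satisfies $P(S_n>0)-\frac12\ge c\tau$ for a constant $c>0$.*

PROOF. Write $Z=Z_n$. Given $U$, the variables $g(X_j)-g(U_j)\in[0,1]$ are independent, with $s$-th moments $\mu_s\pi_j$. Also $E\pi_j=q$. Hence $S_n/\sigma$ has conditional mean $Z+A$ and conditional variance $D^2$, where $A=A_1+A_2$ and
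$$A_1=\frac{\mu_1}\sigma\sum_{j=1}^nB_j,\qquad A_2=\frac{\mu_1}\sigma\sum_{j=1}^n(\chi_j-1)(q+B_j),\qquad D^2=\eta^2+\frac{\mu_2A}{\mu_1\sigma}-\frac{\mu_1^2}{\sigma^2}\sum_{j=1}^n\pi_j^2 .$$
We can write
$$\sum_{j=1}^nB_j=\sum_{|i|<n}(I_i-p)\sum_{l:\,1\le i+l\le n}W_{l,i}.\tag{5.5}$$
This is a sum of martingale differences, so $EA_1^2\ll\lambda^2$. By (4.3), $E\pi_j^2\ll q^2$. As $A_2$ is also a sum of martingale differences, $EA_2^2\ll\sigma^{-2}\sum E\pi_j^2\ll\eta^4h$. Consequently
$$EA^2+E|D^2-\eta^2|\ll\eta^2(h+\tau^{1.9}).\tag{5.6}$$

Outside an event of probability $O(h+\tau^{1.9})$ we have $|A|\le\eta$ and $|D^2-\eta^2|\le\eta^2/2$. When these hold, Result 3.2 applied conditionally gives
$$P(S_n>0\mid U)-\psi(Z+A)\ll\frac1{\sigma\eta}\Big(1+\frac{|Z|}\eta\Big)^{-3}+\frac{|D^2-\eta^2|}{\eta^2}.$$
Result 3.2 applied to $Z$ gives $E(1+|Z|/\eta)^{-3}\ll\eta$ and $E\psi(Z)=\frac12+O(\sigma^{-1})$. Using (5.6) and $\psi''\ll\eta^{-2}$, we obtain
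$$P(S_n>0)=\tfrac12+E\psi'(Z)A_1+E\psi'(Z)A_2+O(\sigma^{-1}+h+\tau^{1.9}).\tag{5.7}$$

Let $Z^{(j)}=Z-\xi_j'/\sigma$. The centred variable $\chi_j-1$ is independent of $(Z^{(j)},B_j)$, so we may subtract $\psi'(Z^{(j)})$ from $\psi'(Z)$ in the $j$-th term of $E\psi'(Z)A_2$. Since $q+B_j\ge0$ has mean $q$,
$$E\psi'(Z)A_2\ll\sigma^{-2}\eta^{-2}nq\,E|\xi_0'|\ll h .\tag{5.8}$$

It remains to estimate $E\psi'(Z)A_1$. The terms of (5.5) with $i\le0$ are centred and independent of $Z$, so they contribute nothing. For $i\ge1$ expand $\psi'$ about $Z^{(i)}$. Put
$$b=E(I_0-p)\xi_0'=p(\mu_1-Eg(U_0)),$$
which is positive and of order $h$. Since $\sigma^{-1}\psi'''\ll\tau^{0.9}$ and $EV_i^k=1$,
$$E[V_i^k(I_i-p)\psi'(Z)]=\frac b\sigma\big\{E[V_i^k\psi''(Z)]+O(\tau^{0.9})\big\}.$$
Now $Z_{i-1}$ is the position after $i-1$ steps of the backward walk that defines $V_i^k$. That walk has the same law as the forward one. Therefore
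$$E[V_i^k\psi''(Z)]=E[V_i^kG_{i-1}(Z_{i-1})]=E[G_{i-1}(Z_{i-1})\mid E_{L_k}].$$
Sum over $1\le i\le n-l$ by Lemma 4.2, and then over the lags $l$. By (5.4) and (5.1),
$$E\psi'(Z)A_1\ge c{\sum_k}^*kh\min(1,y_k)L_k\ge c'{\sum_k}^*kh\log(1+y_k)\ge c'\tau/2 .$$
This dominates the errors in (5.7) and (5.8) when $\tau_0$ is small and $C_0$ and $n$ are large. ∎

We can now state the main theorem.

**THEOREM 5.1 (EXACT RATE OF CONVERGENCE TO NORMALITY).** *Under the assumptions of Section 2,*
$$\sup_{\mathcal C(r)}\Delta_n\ \asymp\ \sup_{\mathcal C(r)}\big|P\{\hat f_n(0)\le E\hat f_n(0)\}-\tfrac12\big|\ \asymp\ \min\{1,(nh)^{-1/2}+R_n\}.$$
*If $R_n\to0$, there is a single ergodic sequence in $\mathcal C(r)$, with uniform marginal, for which*
$$\big|P\{\hat f_n(0)\le E\hat f_n(0)\}-\tfrac12\big|\ge c\,\{(nh)^{-1/2}+R_n\}\quad\text{for infinitely many }n.$$

PROOF. The upper bound is Theorem 3.1. The lower bound follows from Lemmas 4.1 and 5.3 when (5.2) holds, and from Lemma 5.1 when it fails.

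Now let $R_n\to0$. If (5.2) fails infinitely often, the independent sequence will do. Otherwise choose $n_1<n_2<\cdots$, with corresponding values $h_\nu,\tau_\nu$ and corresponding layers, so large and so sparse that (4.2) holds and
$$h_{\nu+1}<\alpha h_\nu,\qquad n_\nu\sum_{\mu>\nu}q_\mu\le\tau_\nu^2 .$$
Use all these layers together, keeping for each the same functions $W_l$ as in its single-layer model.

Fix $\nu$. Let $\bar U_j$ and $\bar X_j$ be $U_j$ and $X_j$ with all values outside $[-h_\nu,h_\nu]$ identified to one point. Each weight of layer $\nu$ is a multiple of the indicator of an event determined by $n_\nu$ of the $\bar U_j$. In the single-layer model this event has probability at least $c\tau_\nu^{1/100}$. Earlier layers do not affect the law of $\bar U_j$, and later ones change this probability by at most $\tau_\nu^2$. So (4.1) still holds, and Lemma 4.1 applies to the combined sequence.

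The variable $B_j^\nu$ is a function of $\bar U_{j-2n_\nu},\dots,\bar U_{j-1}$. Given the past, the law of $(\bar U_j,\bar X_j)$ differs in total variation from its single-layer form by at most $\sum_{\mu>\nu}(2q_\mu+B_j^\mu)$. This bound has mean $2\sum_{\mu>\nu}q_\mu$.

Couple the two models, first on $\bar U_j$ for $-2n_\nu<j\le0$ and then step by step. The variables $\bar X_1,\dots,\bar X_{n_\nu}$ agree except with probability $O(\tau_\nu^2)$. The centring is the same in both models, as both marginals are uniform. Hence $P(S_{n_\nu}>0)-\frac12\ge c\tau_\nu-O(\tau_\nu^2)$, which proves the theorem. ∎

**COROLLARY 5.1.** *With constants that may depend on $r$, the order of $\sup_{\mathcal C(r)}\Delta_n$ is as follows.*

| Coefficients | Exact order |
|---|---|
| $r_k=0$ for all large $k$ | $(nh)^{-1/2}+h\log(1/h)$ |
| $r_k=\min(1,C\theta^k)$, $0<\theta<1$ | $(nh)^{-1/2}+h\log^2(1/h)$ |
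| $r_k=k^{-a}$, $a>\frac12$ | $(nh)^{-1/2}+h^{(2a-1)/(2a+1)}$ |

*Moreover, $\sup_{\mathcal C(r)}\Delta_n\to0$ for every choice of $h\to0$ with $nh\to\infty$ if and only if $\sum r_k/\sqrt k<\infty$.*

PROOF. For the table, split the sum (2.3) where $\bar r_k/\sqrt k$ falls below $h$. By Cauchy condensation, $\sum r_k/\sqrt k$ and $\sum\bar r_k/\sqrt k$ converge together. If they converge, $R_n\to0$ by dominated convergence. If they diverge, (2.3) tends to infinity for each fixed $h$, so $R_n\ge1$ eventually when $h(n)$ decreases slowly enough. ∎

For a fixed function of the observations, the central limit theorem under this series condition follows from Maxwell and Woodroofe (2000).

## 6. Concluding Remarks

For geometric coefficients and $h=n^{-1/5}$, the exact worst-case rate is $n^{-1/5}(\log n)^2$. Over Markov sequences it is $n^{-2/5}$, by Theorem 3.2 and Lemma 5.1. Without the Markov property, the best rate over all window-widths is $n^{-1/3}(\log n)^{2/3}$, attained at $h\asymp n^{-1/3}(\log n)^{-4/3}$.

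In the geometric case the example can also be given the smoothness assumed in Section 2 of Basu and Sahoo. Keep only the even lags in (5.4). This costs a constant factor, since the term $k=1$ of (5.1) is $o(\tau)$. Then $E[\phi(X_0)B_1^\nu]=0$ in the proof of Lemma 4.1, so consecutive observations are independent. An increasing transformation fixing $[-\frac14,\frac14]$ makes $f$, and hence $f(y\mid x)=f(y)$, smooth and positive on the line. Thus their Theorem 3.3 does not extend to non-Markov sequences. Like every stationary sequence, the example is the first component of a two-dimensional Markov sequence whose second component encodes the past. That Markov sequence has no transition density.

If (2.1) is weakened by conditioning on $X_0$ alone, even asymptotic normality is lost. Following Janson (1988), take the pairwise independent sequence $X_j=U+jV$ modulo $1$, with $U,V$ independent and uniform. Then
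$$E(S_n^2\mid V)=\sum_{m\ne0}|\hat g(m)|^2\Big|\sum_{j=1}^ne^{2\pi imjV}\Big|^2,\qquad|\hat g(m)|\le2h.$$
For large $N$, the frequencies $|m|>N/h$ carry an arbitrarily small fraction of $ES_n^2=nv$. Except on an event of probability at most $2\delta$, all the remaining $mV$ lie at distance at least $\delta h/N$ from the integers. Off that event they contribute $O(N^2/\delta)$ in mean. Hence $S_n/\|S_n\|\to0$ in probability.

For the joint and transition densities, (2.1) alone is not sufficient. Given a symmetric random sign $\Theta$, run the stationary chain on $[-\frac12,\frac12]$ with transition density $1+\frac12\Theta\cos(2\pi x)\cos(4\pi y)$. The resulting non-ergodic sequence has $\rho_1\le\frac14$ and $\rho_2=0$. Yet, when $nh^2\to\infty$, both kernel estimators at $(0,0)$ converge in probability to $1+\Theta/2$, while the true value is $1$.

Finally, Basu and Sahoo conjectured the rate $n^{-1/7}(\log n)^3$ for those two estimators, centred at the true values, with $h=n^{-1/5}$. Bias rules this out even for independent standard normal observations and the kernel $K(u)K(v)$. Both $\hat f_n(0,0)-f(0,0)$ and $\hat f_n(0,0)-f(0)\hat f_n(0)$ have negative mean of order $h^2$ and standard deviation of order $(nh^2)^{-1/2}$. They are sums of 1-dependent variables, so their distance to normality is at most a constant times the Lyapunov ratio (Chen and Shao (2004, Theorem 2.6)), which is $O(n^{-3/10})$. The probability that either estimator does not exceed its target therefore differs from $\frac12$ by the exact order $n^{-1/10}$.
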